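# Group Design under Inside and Outside Social Status: A Sharp 4/(4+π) Effort Guarantee for Regular Economies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how to divide a population into groups when people work for the two kinds of status in Hamada (2020): the prestige of their group and their standing within it. There is a continuum of privately informed agents, effort costs are linear, membership is compulsory, and status is the only reward. If outside status weighs at least as much as inside status, ranked groups maximize total effort. If inside status weighs more, ranked groups can yield an arbitrarily small fraction of the maximum. For this case we give a formula that determines the maximum within a factor of five, and within the sharp factor $1+\pi/4$ under Myerson regularity. A single rule, which pairs high with low performers around a random pivot, obtains at least $4/(4+\pi)$ of the maximum in every regular economy. No distribution-free rule guarantees more, and without lotteries the best guarantee is exactly $1/2$. Under smoothness and curvature conditions we also find an exact optimum.

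## 1 Introduction

Schools, firms and sports leagues usually sort their members into ranked groups. Admission to a better group is then a reward for effort. It also has a price, because the newcomer is compared with stronger peers. Hamada (2020) models this tradeoff as a signaling game with two audiences. Outsiders see an agent's group, while insiders also see what she does there. He takes a high and a low group as given and asks which policies raise effort.

In this paper the groups themselves are the policy. The designer may create any number of them, assign agents by any rule, and decide what insiders see. Effort costs are linear, and nobody can leave or be paid. We find the following.

First, ranked groups are always optimal when the weight $\mu_O$ on outside status is at least the weight $\mu_I$ on inside status. When $\mu_I>\mu_O$ and the economy is regular in the sense of Myerson (1981), they are optimal only in a knife-edge case (Proposition 1).

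Second, and mainly, for $\mu_I>\mu_O$ we determine the fraction of maximal effort that each kind of institution can secure across regular economies (Propositions 2 and 3).

| Institutions | Best worst-case fraction |
|---|---|
| Ranked groups, tailored to the economy | $0$ |
| At most $n$ groups, tailored to the economy | $0$ |
| One rule for all economies, without lotteries | $1/2$ |
| One rule for all economies | $4/(4+\pi)\approx0.56$ |

The rules that attain the last two values use no information about abilities, costs or weights. Both put strong agents together with weak ones.

Third, for $\mu_I>\mu_O$ we solve the problem exactly in smooth regular economies that satisfy a curvature condition (Proposition 4). The optimal groups are nested pairs.

In psychology, Marsh (1987) documents that strong classmates lower a student's academic self-concept. In economics, local status is the theme of Frank (1985). Damiano, Li and Suen (2010) and Staab (2024) study sorting when agents value peer quality and rank within the group. Roels and Su (2014) compare uniform and diverse reference groups for agents who compare outputs. The design of status categories and peer groups is studied by Moldovanu, Sela and Shi (2007), Board (2009), Rayo (2013), Xiao (2026) and Whitmeyer (2026), and simple mechanisms are evaluated by Immorlica, Stoddard and Syrgkanis (2015). With one audience and linear status, the optimum follows from majorization and ironing (Kleiner, Moldovanu and Strack 2021; Xiao 2026). Our value for ranked groups is essentially that known solution. We show that with two audiences it need not even have the right order of magnitude.

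Without its incentive constraints, our problem is a persuasion problem of the kind studied by Rayo and Segal (2010), Kramkov and Xu (2022), and Kolotilin, Corrao and Wolitzky (2025). Pairwise and negative assortative solutions for a known prior come from that literature. To our knowledge, the formula for maximal effort, the random pivot rule, the optimal guarantees and the incentive analysis of the pairs are new.

Section 2 presents the model and the results. Section 3 gives applications, and Section 4 concludes. Proofs are in the appendices.

## 2 The Model

There is a unit mass of agents. Each privately knows her rank $u$, which is uniform on $[0,1]$. Her ability is $\theta(u)$, with mean $\bar\theta$, and effort $e\ge0$ costs her $e/v(u)$. The functions $\theta$ and $v$ are continuous and strictly increasing on $[0,1]$, and $v(0)=0$. We call $(\theta,v)$ an *economy*.

An *institution* is a Markov kernel that sends a claimed rank to a pair $(g,a)$ in a product of standard Borel spaces. Here $g$ is a group and $a$ is the record of performance that its members see. The game runs as follows.

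**Stage 1.** The designer announces an institution and an effort schedule $e(\cdot)\ge0$. Each agent claims a rank and supplies the effort it requires.

**Stage 2.** The pair $(g,a)$ is drawn. Outsiders form the belief $M=\mathbb E[\theta\mid g]$, and insiders form $m=\mathbb E[\theta\mid g,a]$.

The agent receives Hamada's status payoff, which builds on Bénabou and Tirole (2006),
$$\tilde S=\mu_I(m-M)+\mu_O(M-\bar\theta),\qquad \mu_I,\mu_O>0,$$
less her cost of effort. Write $S(u)=\mathbb E[\tilde S\mid u]$ and $\kappa=\mu_I-\mu_O$.

The institution is *implementable* if some schedule with $\operatorname{ess\,inf}e=0$ satisfies
$$v(u)S(u)-e(u)\ge v(u)S(u')-e(u')$$
for all $u,u'$ in a set of full measure. The normalization says that the lowest types cannot be forced to work. Total effort is $W=\int_0^1e(u)\,du$, and $V$ is its supremum over implementable institutions.

Compared with Hamada, we allow general groups and actions, but we take costs to be linear and omit material benefits. Effort counts both what is spent to enter a group and what is spent inside it.

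An institution is *ranked* if expected prestige $\mathbb E[M\mid u]$ is nondecreasing in $u$. This covers cutoff equilibria with any number of groups, including one. It is *lottery-free* if $\tilde S=S(u)$ almost surely. Agents can then be left to choose $(g,a)$ themselves from a menu of effort requirements.

### 2.1 Equilibrium Analysis

#### 2.1.1 Effort choice

Let $R(u)=(1-u)v(u)$, let $\bar R$ be its least concave majorant, and let $J=-\bar R'$ be the ironed virtual value. It is nondecreasing and integrable, with mean zero. The economy is *regular* if $R$ is concave. Define
$$C=\operatorname{Cov}(\theta,J),\qquad D=\mathbb E\operatorname{Cov}(\theta,J\mid g),\qquad D'=\mathbb E\operatorname{Cov}(\theta,J\mid g,a).$$
All three are nonnegative, since $\theta$ and $J$ are nondecreasing.

**Lemma 1.** *An institution is implementable if and only if $S$ has a nondecreasing version. In that case*
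$$W=\int R\,dS\le\int\bar R\,dS=\mathbb E[JS]=\mu_OC+\kappa D-\mu_ID', \tag{1}$$
*with equality in a regular economy.*

*Proof.* See Appendix A. ∎

#### 2.1.2 Ranked groups

**Proposition 1** (When ranking is optimal). *The largest effort obtainable from a ranked institution is $H=\max\{\mu_I,\mu_O\}\,C$.*

*(i) If $\mu_O\ge\mu_I$, then $V=H$.*

*(ii) If $\mu_I>\mu_O$ and the economy is regular, then $V=H$ if and only if $J$ is almost everywhere an affine function of $\theta$.*

*Proof.* See Appendix B. ∎

Given her reputation $m$ among insiders, an agent values her group's mean with coefficient $-\kappa$. When $\kappa>0$, strong peers are a punishment and weak peers are a reward. A ranked institution gives the punishment to those who work hardest.

### 2.2 Comparison of Institutions

From now on $\mu_I>\mu_O$. For $s,s'\in(0,1)$ put $p=\min\{s,s'\}$ and $q=1-\max\{s,s'\}$. The covariance can be written $C=\iint pq\,d\theta(s)\,dJ(s')$. Its counterpart for optimal groups is
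$$B=\iint\frac{pq}{p+q}\,d\theta(s)\,dJ(s').$$

To see why, suppose that only the top $q$ are talented and that the designer wants to lower the status of the bottom $p$. In a single group, the bottom agents fall short of the mean by $pq$ in total. If they share a group with the top $q$ alone, the shortfall is $pq/(p+q)$. For $p=q=1\%$ this is fifty times larger. The difficulty is to serve all pairs $(p,q)$ at once while keeping status increasing in effort.

Fix a *pivot* $z\in(0,1)$. For each $\rho\in[0,1)$, call the ranks $\rho z$ and $1-\rho(1-z)$ partners at depth $\rho$. The *fold at $z$* makes each pair of partners a group and sets $a=u$. The *mirror institution* is the fold at $1/2$, which pairs $u$ with $1-u$.

Let $\gamma^*=4/(4+\pi)$. In the *random pivot institution*, an agent of rank $u$ draws a pivot $z$ with density
$$
\begin{cases}2\gamma^*\big(\sqrt{z(1-z)}+z\big)&\text{if }z<u,\\[2pt] 2\gamma^*\big(\sqrt{z(1-z)}+1-z\big)&\text{if }z>u.\end{cases} \tag{2}
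$$
She joins the group $(z,\rho)$, where $\rho$ is her depth at that pivot. The total mass of (2) is $\gamma^*\big(\pi/4+u^2+(1-u)^2\big)\le1$. With the remaining probability she joins a group that contains only her own rank. Again $a=u$.

**Proposition 2** (Maximal effort). *Let $\mu_I>\mu_O$.*

*(i) In every economy, $\frac15(\mu_OC+\kappa B)\le V\le\mu_OC+\kappa B$.*

*(ii) The random pivot institution is implementable in every economy. In a regular economy it yields $W=\mu_OC+\gamma^*\kappa B\ge\gamma^*V$.*

*(iii) The mirror institution is implementable and lottery-free in every economy. In a regular economy it yields $W\ge\mu_OC+\frac12\kappa B\ge\frac12V$.*

*(iv) Over regular economies, the ratio $(V-\mu_OC)/(\kappa B)$ has infimum $\gamma^*$ and supremum $1$.*

*Proof.* See Appendix C. ∎

In both institutions, effort is continuous and strictly increasing in rank. So $a=u$ just means that peers observe effort. The designer need not even compute the schedule. She can apply the rule to each agent's position in the distribution of efforts, and the schedule of Lemma 1 is an equilibrium of the resulting contest.

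The mirror institution also has the two-stage form of Hamada's game. Each group has an entry requirement and one optional task, and agents choose freely.

Fix the weights. An institution has *guarantee* $\gamma$ if, in every regular economy, it is implementable and yields $W\ge\gamma V$.

**Proposition 3** (Best possible guarantees). *Let $\mu_I>\mu_O$.*

*(i) No institution has a guarantee above $4/(4+\pi)$.*

*(ii) No institution that is lottery-free in every regular economy has a guarantee above $1/2$.*

*(iii) For every $n$ and $\xi>0$, there is a regular economy in which every implementable institution that is ranked, or has at most $n$ groups, yields $W<\xi V$.*

*Proof.* See Appendix C. ∎

These bounds hold however slightly $\mu_I$ exceeds $\mu_O$. The gap between (i) and (ii) has a simple source. To punish the very bottom, the designer wants them to be a minority among the top. To reward the very top, she wants them to be a minority among the bottom. A lottery lets the same rank take part in both arrangements.

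A designer who knows the economy can sometimes attain $V$ explicitly. For $x<y$ let
$$\Phi(x,y)=\sqrt{(\theta(y)-\theta(x))(J(y)-J(x))}.$$

**Proposition 4** (An exact optimum). *Let $\mu_I>\mu_O$ and let the economy be regular. Suppose that $\theta,J\in C^2[0,1]$ have positive derivatives and that $j=J'/\theta'$ is monotone. Put $\eta=\max\theta'/\min\theta'$ and $\lambda=\max j/\min j$, and assume*
$$\eta^2(\lambda-1)\le\frac{\mu_I+\mu_O}{\mu_I-\mu_O}. \tag{3}$$
*Then the system*
$$x'=-(1-t),\quad y'=t,\quad r_-'=-(1-t)\Phi_x,\quad r_+'=t\,\Phi_y,\qquad t=\frac{r_-}{r_-+r_+}, \tag{4}$$
*with $x(1)=0$, $y(1)=1$ and $r_-(1)+r_+(1)=\Phi(0,1)$, has a solution on $w\in(0,1]$ with $r_\pm>0$. The lottery-free institution with groups $\{x(w),y(w)\}$ and $a=u$ is implementable and optimal, and*
$$V=\mu_OC+\kappa\int_0^1r_-r_+\,dw.$$

*Proof.* See Appendix C. ∎

Here $w=y-x$ is the width of a pair and $t$ is the share of its stronger members. The pairs do not depend on the weights. Condition (3) holds whenever $\mu_I$ is close enough to $\mu_O$, and it holds for all $\mu_I>\mu_O$ if $\eta^2(\lambda-1)\le1$.

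## 3 Applications

### 3.1 Tracking in Schools

The loss from ranking can be unbounded even with the usual cost $e/\theta$ and a familiar distribution. Let ability be truncated log-logistic:
$$\theta(u)=v(u)=\Big(\frac{u}{1+\varepsilon-u}\Big)^{1/3}.$$
This economy is regular. Indeed, $(1+\varepsilon-u)\theta(u)$ is concave, and $R''$ is a convex combination of its second derivative and $-2\theta'$.

As $\varepsilon\to0$, $C=\int R\,d\theta=\mathbb E[\theta^2]/2$ stays bounded. So does effort under every ranked tracking system, including a single mixed class. For the mirror institution,
$$2D=C+\int_0^1R(1-u)\theta'(u)\,du.$$
The integrand tends to $1/(3(1-u))$. By Fatou's lemma, effort tends to infinity whenever $\mu_I>\mu_O$.

The model assumes that students compare themselves with their assigned group. Carrell, Sacerdote and West (2013) found that engineered groups of strong and weak students split into subgroups, so this assumption matters in practice.

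### 3.2 Clubs and Conspicuous Consumption

Read $e$ as a payment and $v=\theta\in[0,1]$ as the willingness to pay for status. The designer is then a seller of memberships, and $W$ is her revenue. If outside status dominates, a ladder of increasingly exclusive clubs is optimal, as in Rayo (2013).

Suppose instead that inside status dominates and the economy is regular. By Proposition 1, a ranked system is optimal exactly when $\theta-(1-u)\theta'$ is affine in $\theta$. Solving this equation with $\theta(0)=0$ and $\theta(1)=1$ gives the distributions $F(\theta)=1-(1-\theta)^k$, $k>0$. For every other regular distribution, the proof constructs two clubs that earn more than any ladder.

## 4 Conclusion

With linear effort costs, ranked groups maximize effort in every economy exactly when outside status weighs at least as much as inside status. Otherwise the size of maximal effort is governed by $B$. Across regular economies, pairing around a random pivot then has the best possible distribution-free guarantee.

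For $\mu_I>\mu_O$, we have not found the exact optimum outside Propositions 1(ii) and 4, and we do not claim that the factor five is sharp. Voluntary exit and convex effort costs also remain open.

## Appendix A: Preliminary

Monotone functions are taken left-continuous, and Stieltjes integrals run over $(0,1)$ unless indicated. The set $Z=\{R=\bar R\}$ is closed and contains $0$ and $1$. The components of its complement are the *ironing intervals*, and $J$ is constant on each. The operator $\Pi$ replaces a function by its average on each ironing interval. It preserves monotonicity.

**Proof of Lemma 1.** The argument is Myerson's (1981). For $u<u'$, the incentive constraints read
$$v(u)[S(u')-S(u)]\le e(u')-e(u)\le v(u')[S(u')-S(u)].$$
Since $v$ is continuous and strictly increasing, they hold exactly when $S$ is nondecreasing and $de=v\,dS$. The normalization gives $e(u)=\int_{(0,u)}v\,dS$ almost everywhere, so $W=\int R\,dS$ by Fubini's theorem.

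Integration by parts gives $\int\bar R\,dS=\mathbb E[JS]$, because $S$ is bounded and $\bar R(0)=\bar R(1)=0$. Finally,
$$\tilde S=\mu_O(\theta-\bar\theta)+\kappa(\theta-M)-\mu_I(\theta-m).$$
Multiply by $J$ and take expectations. ∎

In particular, if $a=u$, then $D'=0$ and
$$S=\mu_O(\theta-\bar\theta)+\kappa L,\qquad D=\mathbb E[JL],\qquad\text{where }L(u)=\mathbb E[\theta-M\mid u]. \tag{5}$$

Below we regard $B$, $C$ and $D$ as functions of any nondecreasing pair $(\theta,J)$ with $\theta$ bounded and $J$ integrable. For $p,q>0$ with $p+q\le1$, put
$$X_p=\Pr(u\le p\mid g),\quad Y_q=\Pr(u>1-q\mid g),\quad k(p,q)=\mathbb E[X_pY_q],\quad b(p,q)=\frac{pq}{p+q}.$$

**Lemma 2.** *For every institution, $D=\iint k(p,q)\,d\theta(s)\,dJ(s')\le B<\infty$.*

*Proof.* The identity is Hoeffding's covariance formula, applied conditionally. Let $u,u'$ be independent copies given $g$. Then
$$2D=\mathbb E[(\theta(u)-\theta(u'))(J(u)-J(u'))].$$
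Write each difference as an integral of $\mathbf 1_{u>s}-\mathbf 1_{u'>s}$. The product of the two integrands is $1$ if one of $u,u'$ is at most $p$ and the other exceeds $1-q$. Otherwise it is $0$. Tonelli's theorem gives the identity. A single group gives the formula for $C$ in the text.

For $X,Y\ge0$ we have
$$(q^2X+p^2Y)(X+Y)-(p+q)^2XY=(qX-pY)^2.$$
Since $X_p+Y_q\le1$, it follows that $(p+q)^2X_pY_q\le q^2X_p+p^2Y_q$. Taking expectations gives $k\le b$. Finally, $b\le\min\{s',1-s'\}$, which is $dJ$-integrable because $J$ is integrable. ∎

**Lemma 3.** *Let $L_z$, $k_z$ and $D_z$ belong to the fold at $z$. Then $L_z$ is continuous and nondecreasing, and $k_z=\min\{(1-z)p,\,zq\}$. Consequently $k_z=b$ at $z=p/(p+q)$, and*
$$\int_0^1D_z\,dz=B/2,\qquad D_{1/2}\ge B/2.$$

*Proof.* The depth $\rho$ is uniform. Each group has a share $z$ of its lower rank and $1-z$ of its upper rank. Let $u^z$ be the partner of $u$, which is continuous and decreasing in $u$. Then
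$$L_z(u)=\begin{cases}(1-z)\,[\theta(u)-\theta(u^z)]&u<z,\\ z\,[\theta(u)-\theta(u^z)]&u>z.\end{cases}$$
Both branches increase, and they meet at zero.

The product $X_pY_q$ is $z(1-z)$ for $\rho<\min\{p/z,\,q/(1-z)\}$ and zero for larger $\rho$. This minimum is at most $p+q\le1$, which gives $k_z$.

As a function of $z$, $k_z$ is a triangle with base $[0,1]$ and height $b$, so its integral is $b/2$. Also $k_{1/2}=\min\{p,q\}/2\ge b/2$. Now apply Lemma 2. ∎

**Lemma 4.** *For bounded nondecreasing $\varphi,\psi$, there are regular economies with $\theta_n\to\varphi$ and $J_n\to\psi-\mathbb E\psi$ in $L^2$. If $\varphi=\psi$, we may take $J_n=\theta_n-\mathbb E\theta_n$. Along the sequence, $B$, $C$ and $D$ converge to their values at $(\varphi,\psi)$, uniformly over institutions. For a fixed institution, $\tilde S$ and $S$ converge in $L^2$.*

*Proof.* Choose continuous, strictly increasing approximations with $\mathbb EJ_n=0$, and set $v_n(u)=(1-u)^{-1}\int_u^1J_n$. This function is continuous and strictly increasing, $v_n(0)=0$, and $R_n(u)=\int_u^1J_n$ is concave.

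The forms $C$ and $D$ are bilinear with norm at most one on $L^2$, and $B=2\int D_z\,dz$. Both $\tilde S$ and $S$ are bounded linear functions of $\theta\in L^2$. ∎

The next lemma uses the classical test function for Hilbert's inequality (Hardy, Littlewood and Pólya 1952, Chapter IX). Fix $\delta<1/2$. For $\varepsilon<\delta$, let $\varphi_0$ be continuous with derivative $s^{-3/2}$ on $(\varepsilon,\delta)$ and zero elsewhere. Put $\varphi_1(u)=-\varphi_0(1-u)$, $\varphi=\varphi_0+\varphi_1$ and $\ell=\ln(\delta/\varepsilon)$.

**Lemma 5.** *As $\varepsilon\to0$,*
$$C(\varphi_1,\varphi_0)=O(1),\qquad B(\varphi_1,\varphi_0)=\pi\ell+O(1),\qquad \frac{C(\varphi,\varphi)}{B(\varphi,\varphi)}\to\gamma^*.$$

*Proof.* First, $C(\varphi_1,\varphi_0)=(\int_\varepsilon^\delta p^{-1/2}dp)^2\le4$. Next,
$$B(\varphi_1,\varphi_0)=\int_\varepsilon^\delta\!\!\int_\varepsilon^\delta\frac{dq\,dp}{(p+q)\sqrt{pq}}.$$
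Over $(0,\infty)$ the inner integral equals $\pi/p$. The two omitted tails are at most $2\sqrt\varepsilon\,p^{-3/2}$ and $2(p\delta)^{-1/2}$. Each integrates to at most $4$ over $(\varepsilon,\delta)$, which proves the second claim.

For $s,s'\le\delta$, both $pq$ and $b$ lie between $\min\{s,s'\}-ss'$ and $\min\{s,s'\}$. Hence $C(\varphi_0,\varphi_0)$ and $B(\varphi_0,\varphi_0)$ both equal
$$\int_\varepsilon^\delta\!\!\int_\varepsilon^\delta\frac{\min\{s,s'\}}{(ss')^{3/2}}\,ds\,ds'+O(1)=4\ell+O(1).$$
The same holds for $\varphi_1$. Therefore $C(\varphi,\varphi)=8\ell+O(1)$ and $B(\varphi,\varphi)=(8+2\pi)\ell+O(1)$. ∎

## Appendix B: Proof of Proposition 1

Define an agent's *cell* to be her ironing interval, or $\{u\}$ if $u\in Z$. Making each cell a group, with no record, gives $S=\mu_O(\Pi\theta-\bar\theta)$. Using one group, with the cell as the record, gives $S=\mu_I(\Pi\theta-\bar\theta)$. Both institutions are ranked and implementable. In both, $dS$ is carried by $Z$, and $\mathbb E[J\,\Pi\theta]=\mathbb E[J\theta]=C$. So the better of them yields $H$.

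If $\kappa\le0$, then (1) gives $W\le\mu_OC$ for every implementable institution. This proves (i).

Let $\kappa>0$. A ranked institution has $D=C-\operatorname{Cov}(J,\mathbb E[M\mid u])\le C$, so $W\le\mu_IC=H$.

If $J$ is affine in $\theta$, its slope is nonnegative. The law of total variance then gives $D\le C$ for every institution, so $V=H$.

Suppose that the economy is regular and $J$ is not affine in $\theta$. Then $1$, $\theta$ and $J$ are linearly independent. Polynomials in $\theta$ are dense in $C[0,1]$, so the map $h\mapsto(\mathbb Eh,\mathbb E[h\theta],\mathbb E[hJ])$ sends them onto $\mathbb R^3$. Choose such a polynomial with $\mathbb Eh=0$ and $\mathbb E[h\theta]>0>\mathbb E[hJ]$.

Send rank $u$ to group $\pm$ with probability $(1\pm\varepsilon h(u))/2$, and set $a=u$. The group means are $\bar\theta\pm\varepsilon\mathbb E[h\theta]$, so
$$S=\mu_I(\theta-\bar\theta)-\kappa\varepsilon^2\,\mathbb E[h\theta]\,h.$$
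For small $\varepsilon$ this is increasing in $\theta$, and
$$W=\mu_IC-\kappa\varepsilon^2\,\mathbb E[h\theta]\,\mathbb E[hJ]>H.\qquad∎$$

## Appendix C: Proof of Propositions 2, 3, 4

### Proof of Proposition 2

The upper bound in (i) follows from Lemmas 1 and 2. Part (iii) then follows from (1), (5) and Lemma 3.

**(ii)** Put $N=\sqrt z+\sqrt{1-z}$. The density (2) is $2\gamma^*N\sqrt z$ for $u>z$ and $2\gamma^*N\sqrt{1-z}$ for $u<z$.

Change variables from $u$ to $\rho$. The lower and upper members of group $(z,\rho)$ have mass densities $2\gamma^*Nz\sqrt{1-z}$ and $2\gamma^*N(1-z)\sqrt z$. Their shares in the group are therefore $\sqrt z/N$ and $\sqrt{1-z}/N$.

An upper member has $\theta-M=(\sqrt z/N)[\theta(u)-\theta(u^z)]$. Multiplying by her density of $z$ gives $2\gamma^*L_z(u)$. The same calculation holds for a lower member. Groups of a single rank contribute zero. Thus
$$L=2\gamma^*\int_0^1L_z\,dz.$$
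By Lemma 3, $L$ is nondecreasing and $D=\gamma^*B$. Now use (1) and (5).

**(iv)** By (ii) and the upper bound, the ratio lies in $[\gamma^*,1]$.

Approximate $(\varphi,\varphi)$ as in Lemma 4, with $J_n$ affine in $\theta_n$. Proposition 1 gives $V=\mu_IC$, so the ratio equals $C/B$. By Lemma 5 it comes arbitrarily close to $\gamma^*$.

Next approximate $(\mathbf 1_{u>s},\mathbf 1_{u>s'})$ and use the fold at $z=p/(p+q)$. The ratio is at least $D_z/B$, which tends to $k_z/b=1$.

**Lower bound in (i).** Let $L(u)=[\theta(u)-\theta(1-u)]/2$, so that $\mathbb E[JL]\ge B/2$ by Lemma 3. Put $\alpha=\max(Z\cap[0,\frac12])$ and $\beta=\min(Z\cap[\frac12,1])$.

Consider the following institution. An agent in an ironing interval below $\alpha$ draws a new rank $u'$ uniformly from that interval. Everyone else has $u'=u$. Each $u'<\alpha$ is grouped with $1-u'$, each rank in $[\alpha,1-\alpha]$ forms its own group, and $a=u'$.

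Then $S=\mu_O(\hat\theta-\bar\theta)+\kappa\hat L$. Here $\hat\theta$ equals $\Pi\theta$ below $\alpha$ and $\theta$ above it, and
$$\hat L(u)=\begin{cases}\Pi L(u)&u<\alpha,\\0&\alpha<u<1-\alpha,\\ [\theta(u)-\Pi\theta(1-u)]/2&u>1-\alpha.\end{cases}$$
Both functions are nondecreasing. On $(0,\alpha]$ the measure $d\hat L$ is carried by $Z$, so
$$V\ge\kappa\int_{(0,\alpha]}\bar R\,d\hat L=\kappa\Big[\bar R(\alpha)\hat L(\alpha+)+\int_0^\alpha J\,\Pi L\Big]\ge\kappa\int_0^\alpha JL.$$
The same construction at the top gives $V\ge\kappa\int_\beta^1JL$.

If $\alpha<\beta$, then $J$ equals a constant $J_0$ on $(\alpha,\beta)$, and this interval contains $\frac12$. The tangent to $\bar R$ at $\frac12$ is nonnegative at $0$ and $1$, so $\bar R(\frac12)\ge|J_0|/2$. By concavity, $\bar R(u)\ge|J_0|\min\{u,1-u\}$. Hence
$$C=\int\bar R\,d\theta\ge2|J_0|\int_{1/2}^1L\ge2\int_\alpha^\beta JL.$$
The outer inequality is trivial if $\alpha=\beta$.

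Adding the three pieces gives $\kappa B/2\le2V+\kappa C/2$. With Proposition 1, we conclude that $\mu_OC+\kappa B\le4V+\mu_IC\le5V$. ∎

### Proof of Proposition 3

Let an institution have guarantee $\gamma\in(0,1]$. Approximate $(\mathbf 1_{u>s},\mathbf 1_{u>s'})$ as in Lemma 4, and bound $V$ from below by the fold at $p/(p+q)$. In the limit, $S$ is nondecreasing and
$$\mu_Opq+\kappa k(p,q)\ge\mathbb E[S\,\mathbf 1_{u>s'}]\ge\gamma\kappa\,b(p,q), \tag{6}$$
where $S$ is computed for $\theta=\mathbf 1_{u>s}$.

**(i)** Fix $\xi\in(0,\gamma)$ and choose $q_0<1/2$ with $2q_0\mu_O/\kappa\le\xi$. Since $pq=(p+q)b$, inequality (6) gives $k\ge(\gamma-\xi)b$ whenever $p,q\le q_0$.

Put $\delta=\xi q_0$ and $\gamma'=(\gamma-\xi)/(1+\xi)$. If $s,s'\le\delta$, then $q\ge q_0$. As $k$ is nondecreasing in $q$,
$$k(p,q)\ge k(p,q_0)\ge(\gamma-\xi)\frac{pq_0}{p+q_0}\ge\gamma'p\ge\gamma'b(p,q).$$
The case $s,s'\ge1-\delta$ is symmetric. So $k\ge\gamma'b$ whenever both $s$ and $s'$ lie within $\delta$ of $\{0,1\}$. For the function $\varphi$ of Lemma 5 this yields
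$$\gamma'B(\varphi,\varphi)\le D(\varphi,\varphi)=\mathbb E\operatorname{Var}(\varphi\mid g)\le C(\varphi,\varphi).$$
Letting $\varepsilon\to0$ gives $\gamma'\le\gamma^*$. Letting $\xi\to0$ gives $\gamma\le\gamma^*$.

**(ii)** Suppose that the institution is lottery-free and $\gamma>1/2$. By Lemma 4, $\tilde S=S(u)$ also holds when $\theta$ is a step function. Call a positive number *small* if it is below both $1/2$ and $\kappa(\gamma-\frac12)/\mu_O$.

Take $\theta=\mathbf 1_{u>1-q}$ with $q$ small, and let $s'=p\to0$ in (6). Since $\mathbb ES=0$, dividing by $p$ gives $S(0+)\le-\gamma\kappa$. On the other hand, $m\ge0$ gives $\tilde S\ge-\kappa Y_q-\mu_Oq$. Hence $Y_q>1/2$ almost surely for ranks near $0$. In particular,
$$\Pr(Y_q>1/2)>0\quad\text{for every small }q. \tag{7}$$

Now take $\theta=\mathbf 1_{u>p}$ with a fixed small $p$. In the same way, $S(1-)\ge\gamma\kappa$ and $\tilde S\le\kappa X_p+\mu_Op$. So there is a small $q$ such that $X_p>1/2$ almost surely on $\{u>1-q\}$.

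For this $q$, (7) implies
$$\Pr(Y_q>1/2,\ u>1-q)=\mathbb E[Y_q\mathbf 1_{Y_q>1/2}]>0.$$
On this event $X_p+Y_q>1$, which is impossible.

**(iii)** Take $(\theta,J)=(\varphi_1,\varphi_0)$ with $\delta=1/4$. In a group of mass $\omega>0$, we have $X_p\le\min\{p,\omega\}/\omega$ and $Y_q\le\min\{q,\omega\}/\omega$. By Lemma 2, the group contributes to $D$ at most
$$\frac1\omega\Big(\int_0^\infty\min\{p,\omega\}\,p^{-3/2}dp\Big)^2=16.$$

By Lemmas 4 and 5, there are therefore regular economies in which $C$ stays bounded, $B\to\infty$, and $D\le16n+1$ for all institutions with at most $n$ groups. Effort stays bounded for these institutions by (1), and for ranked institutions by Proposition 1. But $V\ge\gamma^*\kappa B\to\infty$. ∎

### Proof of Proposition 4

Write $\Delta=\theta(y)-\theta(x)$ and $\sigma=(J(y)-J(x))/\Delta$, so that $\Phi=\Delta\sqrt\sigma$. Since $j$ is monotone, $\sigma$ lies between $j(x)$ and $j(y)$. Differentiation gives
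$$-\Phi_x=\theta'(x)\frac{\sigma+j(x)}{2\sqrt\sigma}>0,\qquad \Phi_y=\theta'(y)\frac{\sigma+j(y)}{2\sqrt\sigma}>0,$$
$$\Phi_{xy}=\frac{\theta'(x)\theta'(y)(\sigma-j(x))(\sigma-j(y))}{4\sigma^{3/2}\Delta}\le0.$$

**Step 1: the pairs exist.** Extend $\theta$ and $J$ as $C^2$ functions slightly beyond $[0,1]$. Solve (4) backward from $w=1$ with $t(1)=\tau$. Along any solution, $y-x=w$ and $r_-+r_+=\Phi(x,y)$.

For $\tau\in(0,1)$, the solution either continues over all of $(0,1]$ with $r_\pm>0$, or reaches a first $w>0$ at which exactly one of $r_\pm$ vanishes. Let $T_-$ and $T_+$ be the sets of $\tau$ for which $r_-$, respectively $r_+$, vanishes first.

At a zero of $r_-$ we have $r_-'=-\Phi_x>0$, and at a zero of $r_+$ we have $r_+'=\Phi_y>0$. The crossings are transversal, so $T_\pm$ are open by continuous dependence on $\tau$. The same argument at $\tau=0$ and $\tau=1$ shows that $T_-$ contains all $\tau$ near $0$ and $T_+$ all $\tau$ near $1$. The two sets are disjoint, so some $\tau\in(0,1)$ lies in neither.

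For this $\tau$, $x$ is strictly decreasing and $y$ is strictly increasing. As $w\to0$ they tend to a common limit $z$, and $r_\pm\to0$. Every $u\ne z$ thus has a unique partner $u^*$. The label $w$ is uniformly distributed, and group $w$ has shares $1-t$ and $t$.

**Step 2: the pairs maximize $D$.** Define a continuous function by $\psi(x(w))=-r_-(w)$, $\psi(y(w))=r_+(w)$ and $\psi(z)=0$. By (4), $\psi'(u)=\Phi_y(u^*,u)$ for $u>z$, and $\psi'(u)=-\Phi_x(u,u^*)$ for $u<z$. We claim that
$$\psi(y)-\psi(x)\ge\Phi(x,y)\quad\text{for all }x<y. \tag{8}$$
Equality holds for partners by construction.

If $z\le x<y$, then $\Phi_{xy}\le0$ gives $\psi'(u)\ge\Phi_y(x,u)$ on $(x,y)$, and integration gives (8). The case $x<y\le z$ is symmetric.

If $x<z<y$, consider $u\mapsto\psi(u)-\psi(x)-\Phi(x,u)$ on $(z,1]$. Its derivative is $\Phi_y(u^*,u)-\Phi_y(x,u)$, which is nonpositive for $u<x^*$ and nonnegative for $u>x^*$. The function vanishes at $x^*$, so (8) holds.

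Now take any institution, and let $u,u'$ be independent copies given $g$. By (8),
$$D\le\tfrac12\mathbb E[(\psi(u)-\psi(u'))^2]=\mathbb E\operatorname{Var}(\psi\mid g)\le\mathbb E\psi^2.$$
For our pairs both inequalities are equalities, since $\mathbb E[\psi\mid g]=tr_+-(1-t)r_-=0$. Moreover $\mathbb E\psi^2=\int_0^1r_-r_+\,dw$. By (1), it remains to prove implementability.

**Step 3: the pairs are implementable.** In group $w$, the value of $\theta-M$ is $L_+=(1-t)\Delta=r_+/\sqrt\sigma$ for the upper member. For the lower member it is $-L_-$, where $L_-=t\Delta=r_-/\sqrt\sigma$. Both tend to zero with $w$. By (5), it suffices that $\mu_O\theta(y)+\kappa L_+$ and $-\mu_O\theta(x)+\kappa L_-$ be nondecreasing in $w$.

From (4),
$$\Delta\,\sigma'=(1-t)\theta'(x)(j(x)-\sigma)+t\,\theta'(y)(j(y)-\sigma).$$
Hence
$$2L_+'=t\,\theta'(y)\Big(2-t+t\frac{j(y)}\sigma\Big)-(1-t)^2\theta'(x)\Big(\frac{j(x)}\sigma-1\Big),$$
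$$2L_-'=(1-t)\theta'(x)\Big(1+t+(1-t)\frac{j(x)}\sigma\Big)-t^2\theta'(y)\Big(\frac{j(y)}\sigma-1\Big).$$

Suppose that $j$ is nonincreasing. Then $L_-'\ge0$, which settles the lower members. Also $\Phi_y\le-\eta\Phi_x$. Since $tr_+=(1-t)r_-$, system (4) gives $(r_+^2)'\le\eta(r_-^2)'$. Integrating from $0$ gives $r_+^2\le\eta r_-^2$, that is, $(1-t)^2\le\eta t^2$. Therefore
$$2L_+'\ge t\,\theta'(y)\big[1-\eta^2(\lambda-1)\big].$$
By (3),
$$2\big(\mu_O\theta(y)+\kappa L_+\big)'\ge t\,\theta'(y)\big[\mu_I+\mu_O-\kappa\eta^2(\lambda-1)\big]\ge0.$$
If $j$ is nondecreasing, exchange the roles of the two members. ∎
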